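# Limits of testing high-dimensional linear hypotheses of mean vectors with fixed sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Hong, Niu and Bai proved the asymptotic normality of a weighted $L_2$-norm statistic under a model with pseudo-independent factors, and asked what happens when the sample sizes are fixed and only the dimension $p$ grows. Under their moment and trace conditions we show that the normal limit can then fail, even if the factors have normal mixed moments up to any prescribed degree. In a Fourier metric, the worst limiting error has exact order $n_1^{-6}$, where $n_1$ is the smallest sample size. Changing the statistic does not help. Every uniformly asymptotically exact test has trivial power, averaged over directions, against normal alternatives whose squared mean is any fixed multiple of $\sqrt p$. Conservative tests are not ruled out. For fully independent factors and $n_1\ge3$, a new studentization of the same statistic has a $t$ limit and attains the maximin local power among all asymptotically valid tests.

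## 1 Introduction

Many studies record thousands of variables on a handful of subjects. For such data it is natural to let the dimension grow while the sample sizes stay fixed. Most of the theory of $L_2$-norm tests, beginning with Bai and Saranadasa [2] and Chen and Qin [3], lets both grow. It also assumes only *pseudo-independence* of the latent factors, meaning that their low-degree mixed moments factorize.

Let $\mathbf x_{i1},\dots,\mathbf x_{in_i}\in\mathbb R^p$, $i=1,\dots,q$, be independent random samples with means $\boldsymbol\mu_i$ and unknown covariance matrices $\boldsymbol\Sigma_i$. For given nonzero scalars $\beta_i$, put $\boldsymbol\mu=\sum_i\beta_i\boldsymbol\mu_i$ and consider
$$
\mathrm H_0:\boldsymbol\mu=\mathbf 0\qquad\text{vs.}\qquad \mathrm H_1:\boldsymbol\mu\neq\mathbf 0 .
$$
Li et al. [1] derived a weighted statistic $T_n$ for this problem by random integration. They proved that it is asymptotically normal when $p$ and the sample sizes diverge, and left the case of fixed sample sizes open.

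The closest work on that case is by Jun Li [4], who obtained one- and two-sample $t$-tests. His proof requires fully independent factors, and he does not show that this is necessary or that the tests are optimal. His two-sample test first applies Scheffé's transformation [5] to the data, a step that [1] criticizes for losing power. The recent maximin results of Wang [6] concern normal samples of growing size.

We prove three results for fixed sample sizes.

1. The normal limit of [1] fails under pseudo-independence of any finite order. Under the conditions of [1], we find the exact order of the error in a Fourier metric.
2. Under pseudo-independence, no uniformly asymptotically exact test has nontrivial average local power. The tests of [4] exceed their nominal level in this model.
3. Under full independence, $T_n$ can be studentized without transforming the data, and the resulting test is maximin.

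That limited independence need not give a central limit theorem for sums is well known [7, 8]. Here, however, we must control all the inner products of i.i.d. vectors at once. Our examples use random polynomials over finite fields, as in Joffe [9]. The non-normality of a single inner product is implicit in the Weil bound for dual BCH codes [10, Ch. 9], and limit laws of exponential sums are studied in depth by Katz [11]. We need laws whose first non-normal cumulant has any prescribed large order, with either sign when the order is odd, and we construct them directly. The second result then follows from a bounded completeness argument in the spirit of Hoeffding [12].

Section 2 states the results and Section 3 discusses their scope. The proofs are in Appendix A.

## 2 Methodology and main results

### 2.1 The test statistic and the assumptions

Throughout, $q$, the $\beta_i$ and the sample sizes are fixed, and $p\to\infty$. A *model* is a sequence of data distributions indexed by $p$. We label the populations so that $n_1=\min_i n_i\ge2$, and put
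$$N=n_1(n_1-1)/2 .$$
The nominal level is $\vartheta\in(0,1)$.

Let $\mathbf W$ be a nonrandom positive definite $p\times p$ matrix. Random integration gives a diagonal matrix plus a matrix of rank one. The statistic of [1] is
$$
T_n=\sum_{i\ne l}\frac{\beta_i\beta_l}{n_in_l}\sum_{j,j'}\mathbf x_{ij}^\top\mathbf W\mathbf x_{lj'}+\sum_i\frac{\beta_i^2}{n_i(n_i-1)}\sum_{j\ne j'}\mathbf x_{ij}^\top\mathbf W\mathbf x_{ij'} .
$$
Its mean is $\boldsymbol\mu^\top\mathbf W\boldsymbol\mu$. With $\tau_{il}=\operatorname{tr}(\mathbf W\boldsymbol\Sigma_i\mathbf W\boldsymbol\Sigma_l)$, its null variance is
$$
\sigma_n^2=2\sum_{i\ne l}\frac{\beta_i^2\beta_l^2}{n_in_l}\tau_{il}+2\sum_i\frac{\beta_i^4}{n_i(n_i-1)}\tau_{ii}.
$$

As in [1], $\mathbf x_{ij}=\boldsymbol\mu_i+\boldsymbol\Gamma_i\mathbf z_{ij}$ with $\boldsymbol\Gamma_i\boldsymbol\Gamma_i^\top=\boldsymbol\Sigma_i$. The factors $\mathbf z_{ij}$ have dimension at least $p$, mean zero and identity covariance. They are independent, and identically distributed within each population.

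**Assumption A.** The components of $\mathbf z_{ij}$ have uniformly bounded eighth moments, and their third and fourth moments depend only on $i$. Every mixed moment of distinct components, of total degree at most 8, is the product of the marginal moments.

**Assumption A⁺.** Assumption A holds and the components of $\mathbf z_{ij}$ are independent.

**Assumption C.** $\sigma_n>0$ and $\max_i\|\mathbf W^{1/2}\boldsymbol\Sigma_i\mathbf W^{1/2}\|=o(\sigma_n)$ in operator norm.

Assumption A is that of [1]. Since $\sigma_n^2\asymp\sum_{i,l}\tau_{il}$, Assumption C is equivalent to the trace condition of the same name in [1].

We call a random vector *$K$-normal* if all its mixed moments of total degree at most $K$ are those of $N(\mathbf 0,\mathbf I)$. For $K\ge8$, such a vector satisfies Assumption A.

### 2.2 The asymptotic null distribution of $T_n$

For a null model, define the limiting error
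$$
\mathcal E=\sup_{t\ne0}\ t^{-8}\limsup_{p\to\infty}\left|\mathbb E\,e^{\mathrm itT_n/\sigma_n}-e^{-t^2/2}\right| .
$$
It vanishes exactly when $T_n/\sigma_n$ converges in distribution to $N(0,1)$.

**Theorem 2.1.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) Every null model satisfying Assumptions A and C has $\mathcal E\le CN^{-3}$ and*
$$\limsup_{p\to\infty}\ \sup_x|\mathrm P(T_n/\sigma_n\le x)-\Phi(x)|\le CN^{-1/2}.$$

*(b) Some null model satisfying Assumptions A and C has $\mathcal E\ge cN^{-3}$.*

*(c) For every $K\ge8$, some null model with $K$-normal factors and all $\boldsymbol\Sigma_i=\mathbf W^{-1}$ has $\mathcal E>0$.*

Thus the worst value of $\mathcal E$ has order $n_1^{-6}$ for every choice of weight.

### 2.3 The power analysis

One might hope to remove this error with another statistic, or by resampling. We therefore allow arbitrary randomized tests $\varphi_p$.

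Let $\mathcal N_{p,K}$ be the set of null distributions in which $\mathbf x_{1j}$ is $K$-normal and the other populations are $N(\mathbf 0,\mathbf I_p)$. All covariance matrices here equal $\mathbf I_p$. So Assumption C holds whenever $\|\mathbf W\|=o(\|\mathbf W\|_F)$, which covers $\mathbf W=\mathbf I_p$ and the weight used in the simulations of [1].

For $\delta\ge0$, consider the alternative
$$
\mathbf x_{1j}\sim N\big(\boldsymbol\mu_1,(1-\delta/\sqrt p)\,\mathbf I_p\big),\qquad \|\boldsymbol\mu_1\|^2=\delta\sqrt p, \tag{1}
$$
with the other populations unchanged. Let $\pi_p(\delta)$ be the power of $\varphi_p$, averaged uniformly over the direction of $\boldsymbol\mu_1$. For $\mathbf W=\mathbf I_p$, the limiting noncentrality $\|\boldsymbol\mu\|^2/\sigma_n$ is a positive multiple of $\delta$.

**Theorem 2.2.** *Fix any $K\ge8$.*

*(a) If $\sup_{P\in\mathcal N_{p,K}}|\mathbb E_P\varphi_p-\vartheta|\to0$, then $\pi_p(\delta)\to\vartheta$ for every $\delta>0$.*

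*(b) If $\limsup_p\sup_{P\in\mathcal N_{p,K}}\mathbb E_P\varphi_p\le\vartheta$ and $\pi_p(0)\to\vartheta$, then $\limsup_p\pi_p(\delta)\le\vartheta+N\delta^2/4$ for every $\delta>0$.*

Part (b) applies to tests that are asymptotically exact for normal data. If the limiting power of such a test has positive slope at $\delta=0$, its asymptotic size on $\mathcal N_{p,K}$ exceeds $\vartheta$ for every $K$. This covers the tests of [4], so their independence assumption cannot be replaced by pseudo-independence of any order.

Under Assumption A⁺, a nontrivial exact test does exist when $n_1\ge3$. We obtain it by applying Scheffé's idea to the inner products rather than to the observations.

Index the pooled observations by $u,v$. For a symmetric matrix $\mathbf B$ with zero diagonal, write
$$L(\mathbf B)=\sum_{u\ne v}B_{uv}\mathbf x_u^\top\mathbf W\mathbf x_v ,$$
and let $\mathbf B^{il}$ be the block of populations $i$ and $l$. Define $\mathbf B_0$ by $T_n=L(\mathbf B_0)$.

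**Lemma 2.3.** *Let $n_1\ge3$. There are symmetric zero-diagonal matrices $\mathbf B_1,\dots,\mathbf B_{N-1}$ and vectors $\mathbf w_a^i\in\mathbb R^{n_i}$, depending only on the $\beta_i$ and $n_i$, such that for all $i,l$,*
$$
\mathbf B_a^{il}\mathbf 1=\beta_l\mathbf w_a^i,\qquad \mathbf 1^\top\mathbf w_a^i=0\qquad(1\le a<N), \tag{2}
$$
$$
\langle\mathbf B_a^{il},\mathbf B_b^{il}\rangle_F=1_{\{a=b\}}\|\mathbf B_0^{il}\|_F^2\qquad(0\le a,b<N). \tag{3}
$$

The proof is constructive. Put
$$\tilde\sigma_n^2=\frac1{N-1}\sum_{a=1}^{N-1}L(\mathbf B_a)^2 .$$
Let $t_{N-1}(\Delta)$ denote a noncentral $t$ variable, and $t_{N-1,\vartheta}$ the upper $\vartheta$ quantile of the central law. Set
$$\pi^*(\Delta)=\mathrm P\{t_{N-1}(\Delta)>t_{N-1,\vartheta}\}.$$
Finally, let $\mathcal M(\Delta)$ be the class of models that satisfy Assumptions A⁺ and C and have $\boldsymbol\mu^\top\mathbf W\boldsymbol\mu/\sigma_n\to\Delta\in[0,\infty)$.

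**Theorem 2.4.** *(a) If $n_1\ge3$, then $T_n/\tilde\sigma_n\xrightarrow{d}t_{N-1}(\Delta)$ under every model in $\mathcal M(\Delta)$. Hence the test $T_n>\tilde\sigma_nt_{N-1,\vartheta}$ has limiting size $\vartheta$ and limiting power $\pi^*(\Delta)$.*

*(b) Suppose that $\limsup_p\mathbb E\varphi_p\le\vartheta$ under every null model satisfying Assumptions A⁺ and C. Then, for every $\Delta>0$,*
$$
\inf_{\mathcal M(\Delta)}\liminf_{p\to\infty}\mathbb E\varphi_p\le\begin{cases}\pi^*(\Delta),&n_1\ge3,\\ 2\vartheta,&n_1=2.\end{cases}
$$

**Remark 2.5.** For $q=1$ and $\mathbf W=\mathbf I_p$, this is the one-sample test of [4], which is therefore maximin. For normal data, the two-sample test of [4] has the same degrees of freedom as ours, but the variance of its numerator is
$$\frac{2n_1}{n_1-1}\operatorname{tr}\big\{(\boldsymbol\Sigma_1/n_1+\boldsymbol\Sigma_2/n_2)^2\big\}\ \ge\ \sigma_n^2 .$$
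Our noncentrality is thus never smaller. For $n_1=n_2=3$ and $\boldsymbol\Sigma_1=\boldsymbol\Sigma_2$, the ratio of the two variances is $6/5$.

## 3 Conclusions and discussions

With fixed sample sizes, independence and pseudo-independence lead to different answers. Under independence and $n_1\ge3$, the statistic of [1] is maximin after studentization, and a noncentral $t$ power replaces the normal power. Under pseudo-independence of any finite order, uniform asymptotic exactness forces trivial average local power.

Theorem 2.2 concerns exactness. It does not say that the size distortion of a given test is large, and the error in Theorem 2.1 falls quickly with $n_1$. We have not determined the best power of conservative tests under Assumption A, or the sharp order of the error in Kolmogorov distance. The least favourable models in Theorem 2.4(b) put almost all the noise in the smallest sample, so that bound does not preclude higher power under extra assumptions such as equal covariance matrices.

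## Appendix A Proofs of main results

Below, $Z$ is standard normal and $H_r$ is the monic Hermite polynomial of degree $r$ for this law. The $r$th cumulant is written $\kappa_r$.

### A.1 Exponential sums with a prescribed first non-normal cumulant

We use two classical estimates.

* **Weil [13].** Let $\psi$ be a nontrivial additive character of a field with $Q$ elements and characteristic $\ell$. If $1\le\deg f<\ell$, then $|\sum_t\psi(f(t))|\le(\deg f-1)\sqrt Q$.
* **Lang–Weil [14].** An algebraic set of dimension $e$ over $\mathbb F_Q$ has $cQ^e+O(Q^{e-1/2})$ rational points, where $c$ is the number of its $e$-dimensional geometric components that are defined over $\mathbb F_Q$. The implied constant depends only on the number of variables and on the number and degrees of the equations.

Fix $m\ge8$, and put $k=\lfloor m/2\rfloor$ and $d=2k+2$. Let $\ell\to\infty$ through primes $\ell>d$ with $\ell\equiv-1\pmod d$. Put $Q=\ell^2$, $F=\mathbb F_Q$ and $\psi(t)=\exp(2\pi\mathrm i\operatorname{Tr}(t)/\ell)$.

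Let $f$ be uniform on the additive group
$$
\mathcal G=\begin{cases}\{a_0+a_1t+\dots+a_kt^k:\ a_h\in F\},&m=2k,\\ \{a\,u\,t^d+a_1t+\dots+a_kt^k:\ a\in\mathbb F_\ell,\ a_h\in F\},&m=2k+1,\end{cases}
$$
where $u\in F^*$ will be chosen below. Define
$$S(f)=Q^{-1/2}\sum_{t\in F}\psi(f(t)).$$
Put $K(m)=m+1$ for even $m$, and $K(m)=k$ for odd $m$.

**Lemma A.1.** *(a) The variables $\psi(f(t))$, $t\in F^*$, and their conjugates have the same mixed moments, up to degree $K(m)$, as independent uniform points on the unit circle.*

*(b) For a suitable choice of $u$, every sequence of such primes has a subsequence along which $\operatorname{Re}S(f)$ converges in law to a bounded variable $G$. The cumulants of $G$ of order below $m$ are those of $N(0,1/2)$, and $\kappa_m(G)\ne0$. If $m=2k$, then $\kappa_m(G)=-4^{-k}\binom{2k}k$. If $m$ is odd, the sign of $\kappa_m(G)$ can be prescribed.*

*(c) Let $f_1,\dots,f_n$ be independent copies of $f$, with $n$ fixed. Along that subsequence, the variables $\operatorname{Re}S(f_j-f_{j'})$, $j<j'$, converge jointly to independent copies of $G$.*

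*Proof.* For $(\mathbf t,\mathbf t')\in F^r\times F^s$, put $D_h=\sum_it_i^h-\sum_jt_j'^h$. Let $V_{rs}$ be the algebraic set $D_1=\dots=D_k=0$. If $r,s\le k$, Newton's identities show that on $V_{rs}$ the nonzero entries of $\mathbf t$ and $\mathbf t'$ form the same multiset.

**(a)** Averaging over $a_1,\dots,a_k$ shows that
$$\mathbb E\prod_{i\le r}\psi(f(t_i))\prod_{j\le s}\overline{\psi(f(t_j'))}$$
vanishes off $V_{rs}$. For even $m$, averaging over $a_0$ also forces $r=s$. So if $r+s\le K(m)$, a nonzero moment requires $r,s\le k$ in both cases. The moment is therefore 1 when the two multisets agree and 0 otherwise, as claimed.

**(b), even $m$.** The polynomial $f$ is constant with probability $Q^{-k}$. Otherwise $|S|\le k-1$. We compute moments conditionally on $f$ being nonconstant.

For $r\ne s$ and $r+s\le m$, the mean of $S^r\bar S^s$ is zero, by averaging over $a_0$. For $r\le k$, the unconditional moment is
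$$\mathbb E|S|^{2r}=Q^{-r}\#V_{rr}(F)\to r!,$$
and constant polynomials contribute $Q^{r-k}$ to it. The conditional moment thus tends to $r!$ for $r<k$, and to $k!-1$ for $r=k$. A standard complex normal variable has moments $r!\,1_{\{r=s\}}$. Expanding the powers of $(S+\bar S)/2$ gives the claim.

**(b), odd $m$.** The event $a=0$ has probability $1/\ell$. Every $a\in\mathbb F_\ell^*$ is an $(\ell+1)$th power in $F$, and hence a $d$th power. By rescaling $t$, we may therefore compute the limit law with $a=1$. Then $|S|\le m$. Writing $D=D_d$, we have
$$
M_{rs}(u):=\mathbb E\,S^r\bar S^s=Q^{-(r+s)/2}\sum_{V_{rs}(F)}\psi(uD).
$$

*Moments below order $m$.* If $r,s\le k$, then $D=0$ on $V_{rs}$, and $M_{rs}\to r!\,1_{\{r=s\}}$.

Now let $r>k$ and $r+s\le m$. The case $s>k$ is symmetric. Put $A(X)=\prod_i(1-t_iX)$ and $B(X)=\prod_j(1-t_j'X)$. Then $U=A/B$ satisfies $-XU'/U=\sum_{h\ge1}D_hX^h$. The equations of $V_{rs}$ therefore say that
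$$A=B+X^{k+1}C,\qquad C=c_0+\dots+c_{r-k-1}X^{r-k-1}.$$
Comparing coefficients of $X^d$ gives
$$
D=(k+1)c_0^2-d\,[X^{k+1}](C/B), \tag{4}
$$
where $[X^{k+1}]$ extracts a coefficient.

The pair $(C,\mathbf t')$ determines $\mathbf t$ up to order, and (4) is quadratic in $c_0$. Hence the number $v(b)$ of points of $V_{rs}(F)$ with $D=b$ is $O(Q^{r+s-k-1})$, uniformly in $b$. By homogeneity, $v(c^db)=v(b)$ for $c\in F^*$. Weil's bound now gives
$$
\sum_{V_{rs}(F)}\psi(uD)=\sum_b\frac{v(b)}{Q-1}\sum_{c\ne0}\psi(ubc^d)=O(Q^{r+s-k-1/2}).
$$
So $M_{rs}(u)=O(Q^{(r+s-m)/2})$. All moments of order below $m$ thus have the complex normal limits, uniformly in $u$.

*The moment of order $m$.* Let $r+s=m$ and $V=V_{rs}$. Over any finite extension $F'$ of $F$, of size $Q'$, detect the $k$ equations by additive characters and apply Weil's bound. This gives
$$\#V(F')=Q'^{\,k+1}+O(Q'^{\,k+1/2}).$$
By Lang–Weil, $V$ has dimension $k+1$ and exactly one geometric component of that dimension.

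The double cover $y^2=D$ of $V$ therefore has one or two geometric components of dimension $k+1$. The cover is defined over $\mathbb F_\ell$, whose Frobenius map permutes these components. Its square fixes each of them, so each is defined over $F$.

Let $\eta$ be the quadratic character of $F$, with $\eta(0)=0$. The cover has $\#V(F)+\sum_{V(F)}\eta(D)$ rational points. Lang–Weil thus yields
$$
\sum_{V(F)}\eta(D)\ge-O(Q^{k+1/2}). \tag{5}
$$
If $s=0$ or $r=0$, then (4) gives $D=\pm(k+1)c_0^2$, which is a square in $F$. In these two cases the sum in (5) equals $\#V(F)-v(0)=(1+o(1))Q^{k+1}$.

Put
$$w(u)=\mathbb E(\operatorname{Re}S)^m=2^{-m}\sum_r\binom mrM_{r,m-r}(u),$$
and let $\operatorname{av}$ denote the average over $u\in F^*$. We have $\sum_{u\ne0}\eta(u)\psi(uD)=\eta(D)\mathfrak g$, where the Gauss sum $\mathfrak g$ has modulus $\sqrt Q$. The preceding estimates give
$$|\operatorname{av}(\eta w)|\ge2^{1-m}-o(1).$$
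On the other hand,
$$\operatorname{av}M_{rs}=\frac{Qv(0)-\#V(F)}{(Q-1)Q^{m/2}}=O(Q^{-1/2}),$$
so $\operatorname{av}w\to0$. The positive and negative parts of $w$ therefore both have average at least $2^{-m}-o(1)$. Choose $u$ so that $w(u)$ has the desired sign and at least this size, and pass to a weakly convergent subsequence.

**(c)** Let $h$ be a function of $\operatorname{Re}S$ with $|h|\le1$, viewed as a function on $\mathcal G$. It is invariant under the automorphisms $f(t)\mapsto f(ct)$ with $c\in\mathbb F_\ell^*$. For even $m$, it is also invariant under $f(t)\mapsto f(t+c)$ with $c\in F$.

A character of $\mathcal G$ that involves the coefficient of a positive power of $t$ has at least $(\ell-1)/d$ images under the first family. The remaining nontrivial characters are $\psi(bf(0))$, for even $m$, and these have $Q$ images under the second family. By Parseval's identity, all nontrivial Fourier coefficients of $h$ are $O(\ell^{-1/2})$. Hence
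$$\mathbb E\big[h_1(f_1)h_2(f_2)\{h(f_1-f_2)-\mathbb Eh\}\big]=O(\ell^{-1/2})$$
uniformly over $|h_1|,|h_2|\le1$.

Now consider $\mathbb E\prod_{j<j'}h_{jj'}(f_j-f_{j'})$ for such functions $h_{jj'}$. Fix a pair and condition on all the other polynomials. The last display lets us replace that pair's factor by its mean, at cost $O(\ell^{-1/2})$. Doing this for each pair in turn proves (c). ∎

### A.2 $K$-normal vectors with non-normal Gram matrices

For $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$, define the normalized Gram matrix
$$\mathbf Y_p=p^{-1/2}\big(\mathbf x_j^\top\mathbf x_{j'}-p\,1_{\{j=j'\}}\big)_{j\le j'} .$$

We use two facts on convergence in total variation.

* **(T1)** Centred and normalized sums of i.i.d. square-integrable random vectors converge to their normal limit in total variation, provided that some partial sum has a density. This is Prokhorov's theorem; see [15].
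* **(T2)** Let $U_p$ and $V_p$ be independent. If $U_p$ converges in law, and $V_p$ converges in total variation to a law with a density, then $U_p+V_p$ converges in total variation. This follows from Skorokhod's representation and the continuity of translation in $L^1$.

**Lemma A.2.** *Fix $m_1,\dots,m_J\ge8$, with a prescribed sign for each odd $m_b$, and let $K\le\min_bK(m_b)$. Every sequence of dimensions has a subsequence, and independent variables $G_1,\dots,G_J$ as in Lemma A.1(b), with the following property.*

*For each $\mathbf a\in[0,(2J)^{-1/2}]^J$ there are $K$-normal vectors in $\mathbb R^p$ such that the matrix $\mathbf Y_p$ of any fixed number of independent copies converges in total variation. The limiting entries are independent. The diagonal ones are $N(0,2)$, and the others have the law $\nu_{\mathbf a}$ of*
$$
\sum_{b=1}^Ja_bG_b+(1-\|\mathbf a\|^2/2)^{1/2}Z ,
$$
*with $Z$ independent of the $G_b$.*

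*Proof.* By the prime number theorem for arithmetic progressions, we can choose primes $\ell=\ell(p)$ that satisfy all $J$ congruences and $4J\ell^2/p\to1$. Pass to a subsequence on which Lemma A.1(b) holds for every $b$.

We first build one block, for $m=m_b$. Let $\lambda=(2J)^{1/2}a_b\in[0,1]$, and define $\rho\in[0,1]$ by $\lambda=\pi\rho^2/\sqrt8$. Draw $f\in\mathcal G$. Independently for each $t\in F^*$, let $\zeta_t=\psi(f(t))$ with probability $\rho$, and otherwise let $\zeta_t$ be a fresh uniform point on the circle.

Put $y_t=R_t\zeta_t$, where the $R_t\ge0$ are independent of everything else and $R_t^2\sim\chi^2_2$. By Lemma A.1(a), the real and imaginary parts of the $y_t$ form a $K$-normal vector in $\mathbb R^{2(Q-1)}$.

For independent copies indexed by $j$, the centred Gram matrix of this block is $\sum_t\mathbf X_t$, where
$$\mathbf X_t=\big(\operatorname{Re}(y_{jt}\bar y_{j't})-2\cdot1_{\{j=j'\}}\big)_{j\le j'}.$$
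Given the polynomials $f_j$, the $\mathbf X_t$ are independent and have bounded fourth moments. Their conditional mean $\mathbf M_t$ has zero diagonal and off-diagonal entries $(\pi\rho^2/2)\operatorname{Re}\psi(f_j(t)-f_{j'}(t))$. The off-diagonal entries of $(2Q)^{-1/2}\sum_t\mathbf M_t$ are thus $\lambda\operatorname{Re}S(f_j-f_{j'})+o(1)$.

The conditional covariance of $\mathbf X_t$ is a bounded function of $(\psi(f_j(t)))_j$. These tuples are identically distributed and pairwise independent over $t\in F^*$. The average conditional covariance therefore converges in probability to $\operatorname{Cov}\mathbf X_t-\operatorname{Cov}\mathbf M_t$.

By Lemma A.1(a), both of these covariance matrices are diagonal. The variances in the first are 4 for $j=j'$ and 2 for $j<j'$. In the second they are 0 and $\pi^2\rho^4/8=\lambda^2$.

The conditional Lyapunov theorem and Lemma A.1(c) now show that $(2Q)^{-1/2}\sum_t\mathbf X_t$ converges in law to a matrix with independent entries. They are $N(0,2)$ on the diagonal, and distributed as $\lambda G_b+(1-\lambda^2/2)^{1/2}Z$ off it.

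Concatenate $J$ independent blocks, and fill the remaining $p-2J(Q-1)\sim p/2$ coordinates with independent standard normal variables. Since $2Q/p\to1/(2J)$, the weak limit of $\mathbf Y_p$ is as stated. The contribution of the normal coordinates converges in total variation by (T1), and (T2) completes the proof. ∎

### A.3 Proof of Theorem 2.1

**Lemma A.3.** *Let $g=\mathbf z^\top\mathbf A\tilde{\mathbf z}$, where $\mathbf z$ and $\tilde{\mathbf z}$ are independent and satisfy Assumption A, $\|\mathbf A\|_F=1$ and $\|\mathbf A\|\to0$.*

*(a) $\mathbb Eg^8=O(1)$, and $\mathbb E(g^r\mid\mathbf z)\to\mathbb EZ^r$ in probability for $r\le8$.*

*(b) Under Assumption A⁺, finitely many such forms, attached to distinct pairs of observations, converge jointly to independent standard normal variables.*

*Proof.* The expectations needed for (a) involve polynomials of degree at most 8 in each vector. They can thus be computed as if the components were independent.

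Put $\mathbf v=\mathbf A^\top\mathbf z$. The Marcinkiewicz–Zygmund and Minkowski inequalities give $\mathbb Eg^8=O(\mathbb E\|\mathbf v\|^8)=O(1)$. Moreover,
$$\mathbb E\|\mathbf v\|^2=1,\qquad\operatorname{Var}\|\mathbf v\|^2=O(\|\mathbf A\|^2),\qquad\mathbb E\sum_hv_h^4=O(\|\mathbf A\|^2).$$
The conditional variance of $g$ therefore tends to 1 in probability. Its conditional cumulants of orders $3\le r\le8$ are $O(\sum_h|v_h|^r)=o_P(1)$. This proves (a).

For (b) we use de Jong's theorem [16, Theorem 5.2]. It implies that a zero-diagonal quadratic form in independent standardized variables with bounded fourth moments is asymptotically normal when the ratio of its operator norm to its Frobenius norm tends to zero. Every nonzero linear combination of our forms is of this kind, and distinct forms are uncorrelated. ∎

**Part (a).** It suffices to prove the bounds along some subsequence of an arbitrary sequence of dimensions.

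Under $\mathrm H_0$, centring the observations leaves $T_n$ unchanged; see (9) below. So $T_n/\sigma_n=\sum_ec_{e,p}g_e$, where $e$ runs over unordered pairs of observations and $g_e$ is their standardized $\mathbf W$-inner product.

Pass to a subsequence on which $c_{e,p}\to c_e$. Then $\sum_ec_e^2=1$. Call the populations $\{i,l\}$ of a pair its *type*. Each type contains at least $N$ pairs, all with the same coefficient. Hence
$$c_e^2\le1/N,\qquad\sum_ec_e^8\le N^{-3}.$$
Discard the types with $c_e=0$, whose contribution tends to zero in $L^2$. By Assumption C, Lemma A.3 applies to the remaining $g_e$.

*Step 1: the limiting array.* Extend each sample to an infinite one. For $j\ne j'$, collect in $X_{jj'}$ the retained standardized inner products of $\mathbf x_{ij}-\boldsymbol\mu_i$ with $\mathbf x_{lj'}-\boldsymbol\mu_l$, over all $i,l$. Along a further subsequence, this array converges in finite-dimensional distributions.

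The limit is jointly exchangeable, and its restrictions to disjoint index sets are independent. By the Aldous–Hoover theorem [17, Ch. 7], it can be written as $h(\xi_j,\xi_{j'},\xi_{\{j,j'\}})$ with i.i.d. uniform variables.

Give all the original observations distinct indices $j$, which does not change their joint law. The limits $g_e^*$ are then conditionally independent given $\boldsymbol\xi=(\xi_j)$. The conditional law of $g_e^*$ depends only on its type and on the labels $\xi_j$ of its two ends. Lemma A.3(a) and truncation give $\mathbb E(g_e^*)^8\le105$.

*Step 2: the first three conditional moments are normal.* We use the four-cycle criterion from the theory of quasirandom graphs [18]. Fix a type and $r\in\{1,2,3\}$. Take a four-cycle of pairs of that type, and consider $\mathbb E\prod_eH_r(g_e)$ over the cycle.

The product has degree at most 6 in each factor vector. Its expectation is thus unchanged if the components are made independent. In both versions its $4/3$ moment is at most a constant times $\mathbb E\prod_e(1+g_e^4)$. This is bounded, by Cauchy–Schwarz applied to the two perfect matchings of the cycle. Uniform integrability and Lemma A.3(b) therefore give $\mathbb E\prod_eH_r(g_e^*)=0$.

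The left side equals $\|\mathcal K\mathcal K^*\|_{HS}^2$, where $\mathcal K$ is the integral operator with kernel $\mathbb E\{H_r(g_e^*)\mid\xi_j,\xi_{j'}\}$. So this kernel vanishes. Given $\boldsymbol\xi$, each $g_e^*$ has first three moments $0,1,0$.

The conditional Berry–Esseen inequality now bounds the Kolmogorov distance of $\sum_ec_eg_e^*$ from $N(0,1)$ by $C\sum_e|c_e|^3\le CN^{-1/2}$. Since $\Phi$ is continuous, this proves the second assertion of (a).

*Step 3: the characteristic function.* Put $\omega_e=(tc_e)^8$ and $\omega=\sum_e\omega_e\le t^8N^{-3}$. We may assume $\omega\le1$, since otherwise the bound is trivial. Let
$$\varepsilon_e=\mathbb E(e^{\mathrm itc_eg_e^*}\mid\boldsymbol\xi)-e^{-t^2c_e^2/2}.$$
Step 2 gives $|\varepsilon_e|\le(tc_e)^4\{\mathbb E((g_e^*)^4\mid\boldsymbol\xi)+3\}/24$. Hence $\mathbb E|\varepsilon_e|^2\le C\omega_e$.

Let $\mathbf z$ be the factor vector at either end of $e$. Taylor's formula and Lemma A.3(a) give
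$$\big|\mathbb E(e^{\mathrm itc_eg_e}\mid\mathbf z)-e^{-t^2c_e^2/2}\big|\le\omega_e+o_P(1).$$
Two distinct $g_e$ are independent given their common observation, if they have one. Pass to the limit in expectations of bounded continuous functions, and use conditional independence given $\boldsymbol\xi$. We obtain
$$|\mathbb E\varepsilon_e|\le\omega_e,\qquad|\mathbb E\varepsilon_e\bar\varepsilon_{e'}|\le\omega_e\omega_{e'}\quad(e\ne e').$$

Put $\tilde\varepsilon_e=e^{t^2c_e^2/2}\varepsilon_e$, $U=\sum_e\tilde\varepsilon_e$ and $V=\sum_e|\tilde\varepsilon_e|^2$. Since $|tc_e|\le1$, we have shown that
$$
|\mathbb EU|+\mathbb E|U|^2+\mathbb EV\le C\omega. \tag{6}
$$
The conditional characteristic function of $\sum_ec_eg_e^*$ is $\chi=e^{-t^2/2}\prod_e(1+\tilde\varepsilon_e)$. It satisfies
$$|\chi-e^{-t^2/2}(1+U)|\le C(|U|^2+V).$$
When $|U|^2+V\le1/4$, this follows by expanding logarithms. Otherwise it holds because $|\chi|\le1$, so the left side is at most $2+|U|$. Taking expectations and using (6) proves $\mathcal E\le CN^{-3}$.

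**Part (b).** Apply Lemma A.2 with $J=1$, $m_1=8$ and $a_1=2^{-1/2}$. Use the resulting 9-normal vectors as the factors of population 1, with $\boldsymbol\Gamma_1=\mathbf W^{-1/2}$. For dimensions outside the subsequence, use normal factors. Let the other populations be $N(\mathbf 0,p^{-1}\mathbf W^{-1})$.

Assumptions A and C hold, and the other populations contribute negligibly. Along the subsequence, $T_n/\sigma_n$ converges to the normalized sum of $N$ independent variables with law $\nu_{\mathbf a}$. Its first seven cumulants are normal, and its eighth is $-(35/2048)N^{-3}$. Letting $t\to0$ gives
$$\mathcal E\ge\frac{35}{2048\cdot8!}\,N^{-3}.$$

**Part (c).** Take $J=1$, an even $m_1\ge K$ and $a_1>0$. Use these factors in every population, with $\boldsymbol\Gamma_i=\mathbf W^{-1/2}$. The subsequential limit has cumulant $a_1^{m_1}\kappa_{m_1}(G_1)\sum_ec_e^{m_1}\ne0$ at order $m_1$. ∎

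### A.4 Proof of Theorem 2.2

Again it suffices to work along a subsequence of an arbitrary sequence of dimensions.

*Step 1: reduction to $N$ independent variables.* Average $\varphi_p$ over populations $2,\dots,q$, and over a Haar orthogonal transformation applied to the whole first sample. The result is a function $\bar\varphi_p$ of the matrix $\mathbf Y_p$ of that sample. Extend it by zero outside the range of $\mathbf Y_p$.

The class $\mathcal N_{p,K}$ is invariant under these transformations, so $\bar\varphi_p$ inherits the assumed size properties. Its power under (1) is $\pi_p(\delta)$ for every direction of $\boldsymbol\mu_1$.

Pass to a subsequence on which $\bar\varphi_p$ converges weak-\* in $L^\infty$. Whenever $\mathbf Y_p$ converges in total variation to a law with a density, the rejection probability converges to that of the limiting test. Integrating out the diagonal entries against $N(0,2)$ leaves a test $\varphi:\mathbb R^N\to[0,1]$.

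Under (1), take $\boldsymbol\mu_1$ along the first axis. That coordinate contributes $\delta+o_P(1)$ to every entry of $\mathbf Y_p$. By (T1), the remainder converges in total variation to independent entries, $N(-\delta,2)$ on the diagonal and $N(0,1)$ off it. By (T2),
$$
\pi_p(\delta)\to\mathbb E\varphi(\mathbf Z+\delta\mathbf 1),\qquad\mathbf Z\sim N(\mathbf 0,\mathbf I_N). \tag{7}
$$

For any $m_1,\dots,m_J>2K$, Lemma A.2 supplies members of $\mathcal N_{p,K}$ along a further subsequence. Passing to it does not change $\varphi$. Their limiting rejection probability is
$$\Psi(\mathbf a)=\int\varphi\,d\nu_{\mathbf a}^{\otimes N}.$$
So $\Psi(\mathbf 0)=\vartheta$. On the cube $[0,(2J)^{-1/2}]^J$, we have $\Psi=\vartheta$ in case (a) and $\Psi\le\vartheta$ in case (b).

*Step 2: the Taylor series of $\Psi$.* Define a linear functional on polynomials in $s_1,\dots,s_N$ by
$$\Lambda\Big(\prod_es_e^{r_e}\Big)=\mathbb E\Big\{\varphi(\mathbf Z)\prod_eH_{r_e}(Z_e)\Big\},$$
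and put $P_r=\sum_es_e^r$.

The function $\Theta(\mathbf v,y)=\mathbb E\varphi(\mathbf v+\sqrt{1-y}\,\mathbf Z)$ is smooth for $y<1$ and satisfies $\partial_y\Theta=-\frac12\sum_e\partial_{v_e}^2\Theta$. Its Taylor series at the origin is therefore $\Lambda\{\exp(\mathbf v^\top\mathbf s-yP_2/2)\}$, with $\Lambda$ applied coefficientwise.

Let $G_{be}$ be independent copies of $G_b$. Then
$$\Psi(\mathbf a)=\mathbb E\,\Theta\Big(\big(\textstyle\sum_ba_bG_{be}\big)_e,\ \|\mathbf a\|^2/2\Big).$$
The $G_b$ are bounded, so $\Psi$ is smooth near zero. Its Taylor series is
$$
\Lambda\Big\{\prod_{b=1}^J\exp\Big(\sum_{r\ge m_b}\frac{\kappa_r(G_b)}{r!}a_b^rP_r\Big)\Big\}.
$$
In particular, the coefficient of $\prod_ba_b^{m_b}$ is
$$
\Lambda(P_{m_1}\cdots P_{m_J})\prod_b\frac{\kappa_{m_b}(G_b)}{m_b!}. \tag{8}
$$

*Step 3: part (a).* Since $\Psi$ is constant on the cube, (8) vanishes. Thus $\Lambda(P_{m_1}\cdots P_{m_J})=0$ for all $J\ge1$ and all $m_b>2K$.

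Let $R(s)=1+\sum_{r>2K}c_rs^r$ be a polynomial. As a formal series, $\log R$ contains only powers above $2K$. Hence $\prod_eR(s_e)=\exp\{\sum_e\log R(s_e)\}$ is 1 plus a finite linear combination of such products $P_{m_1}\cdots P_{m_J}$. So $\Lambda\{\prod_eR(s_e)\}=\vartheta$. With $f_0$ the standard normal density, this says that
$$
\int\varphi(\mathbf x)\prod_eh(x_e)\,d\mathbf x=\vartheta,\qquad h=\Big(1+\sum_{r>2K}c_rH_r\Big)f_0 .
$$

A bounded function that annihilates every $H_rf_0$ with $r>2K$ has a finite Hermite expansion. It is a bounded polynomial, and hence constant. By the Hahn–Banach theorem, these functions span a dense subspace of $\{g\in L^1:\int g=0\}$.

We may therefore let $h\to f_0(\cdot-\delta)$ in $L^1$. This gives $\mathbb E\varphi(\mathbf Z+\delta\mathbf 1)=\vartheta$, and (7) proves (a).

*Step 4: part (b).* Take $J=1$ and an odd $m>2K$. For small $a\ge0$,
$$\vartheta\ge\Psi(a)=\vartheta+\frac{\kappa_m(G_1)}{m!}\Lambda(P_m)a^m+O(a^{m+1}).$$
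Both signs of $\kappa_m(G_1)$ are available, so $\Lambda(P_m)=0$.

The function $b(x)=\sum_e\mathbb E\{\varphi(\mathbf Z)\mid Z_e=x\}$ is bounded, and $\mathbb E\,b(Z)H_m(Z)=\Lambda(P_m)$. Its odd part is thus a bounded odd polynomial, which must be zero. Hence $\Lambda(P_1)=0$, and the limit in (7) has derivative zero at $\delta=0$. Its second derivative is everywhere at most $N\,\mathbb E(Z^2-1)^+=2Nf_0(1)\le N/2$. Taylor's formula proves (b). ∎

### A.5 Proofs of Lemma 2.3 and Theorem 2.4

**Proof of Lemma 2.3.** The symmetric $n_i\times n_i$ matrices with zero diagonal and zero total sum form a space of dimension $n_i(n_i-1)/2-1\ge N-1$. This space is orthogonal to $\mathbf B_0^{ii}$. Choose orthogonal elements $\mathbf B_1^{ii},\dots,\mathbf B_{N-1}^{ii}$ of it, each with squared norm
$$\|\mathbf B_0^{ii}\|_F^2=\frac{\beta_i^4}{n_i(n_i-1)}.$$
Put $\mathbf w_a^i=\mathbf B_a^{ii}\mathbf 1/\beta_i$.

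For $\mathbf A$ in this space and $\mathbf r=\mathbf A\mathbf 1$, we have $\mathbf 1^\top\mathbf r=0$. Cauchy–Schwarz gives
$$2\|\mathbf r\|^2=\sum_{u\ne v}A_{uv}(r_u+r_v)\le\|\mathbf A\|_F\sqrt{2(n_i-2)}\,\|\mathbf r\|.$$
So $\|\mathbf r\|^2\le(n_i-2)\|\mathbf A\|_F^2/2$. For every unit vector $(c_a)$, it follows that
$$\Big\|\sum_ac_a\mathbf w_a^i\Big\|^2\le\frac{\beta_i^2}{2n_i}.$$

For $i<l$, put
$$\mathbf E_a=\frac{\beta_l}{n_l}\mathbf w_a^i\mathbf 1^\top+\frac{\beta_i}{n_i}\mathbf 1(\mathbf w_a^l)^\top .$$
The two terms lie in orthogonal subspaces. The previous bound thus yields
$$\Big\|\sum_ac_a\mathbf E_a\Big\|_F^2\le\frac{\beta_i^2\beta_l^2}{n_in_l}=\|\mathbf B_0^{il}\|_F^2 .$$
The matrix with entries $1_{\{a=b\}}\|\mathbf B_0^{il}\|_F^2-\langle\mathbf E_a,\mathbf E_b\rangle_F$ is therefore positive semidefinite.

The $n_i\times n_l$ matrices with zero row and column sums form a space of dimension $(n_i-1)(n_l-1)\ge N-1$. So we can choose $\mathbf C_1,\dots,\mathbf C_{N-1}$ in that space with this Gram matrix. Set
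$$\mathbf B_a^{il}=\mathbf E_a+\mathbf C_a,\qquad\mathbf B_a^{li}=(\mathbf B_a^{il})^\top .$$
Then (2) holds. Each $\mathbf C_a$ is orthogonal to each $\mathbf E_b$, and all of them are orthogonal to $\mathbf 1\mathbf 1^\top$. This gives (3). ∎

**Proof of Theorem 2.4(a).** The first identity in (2) also holds for $a=0$, with $\mathbf w_0^i=\beta_i\mathbf 1/n_i$. Let $\boldsymbol\epsilon_u=\mathbf x_u-\mathbb E\mathbf x_u$, and let $w_{a,u}$ be the entries of the concatenated vectors $\mathbf w_a^i$. Then
$$
L(\mathbf B_a)=\sum_{u\ne v}B_{a,uv}\boldsymbol\epsilon_u^\top\mathbf W\boldsymbol\epsilon_v+2\sum_uw_{a,u}\boldsymbol\epsilon_u^\top\mathbf W\boldsymbol\mu+1_{\{a=0\}}\boldsymbol\mu^\top\mathbf W\boldsymbol\mu . \tag{9}
$$
By Assumption C, the middle term has variance $o(\sigma_n)\,\boldsymbol\mu^\top\mathbf W\boldsymbol\mu=o(\sigma_n^2)$. By (3), the first terms have covariances
$$2\sum_{i,l}\tau_{il}\langle\mathbf B_a^{il},\mathbf B_b^{il}\rangle_F=1_{\{a=b\}}\sigma_n^2 .$$
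Pass to subsequences and discard negligible types, as in Section A.3. Lemma A.3(b) then shows that
$$\sigma_n^{-1}\big(L(\mathbf B_0),\dots,L(\mathbf B_{N-1})\big)\xrightarrow{d}N\big((\Delta,0,\dots,0)^\top,\mathbf I_N\big).$$
The continuous mapping theorem gives the result. ∎

**Proof of Theorem 2.4(b).** Multiplying the data by $\mathbf W^{1/2}$ reduces the problem to $\mathbf W=\mathbf I_p$. Let populations $2,\dots,q$ be $N(\mathbf 0,p^{-1}\mathbf I_p)$.

Fix $\gamma\ge2$ and $\delta\ge0$. Let $z=\sqrt{1-h}\,\epsilon+\sqrt h\,Z$, where $\epsilon$ is an independent random sign. Choose $h\in(0,1)$ so that
$$\mathbb Ez^4=1+4h-2h^2=1+\gamma^{-2}.$$
Put $p'=\lfloor p/\gamma^2\rfloor$ and $c^2=(p-\delta\sqrt p)/p'$. With independent copies of $z$, define
$$\mathbf x_{1j}=\big(cz_{j1},\dots,cz_{jp'},0,\dots,0,\delta^{1/2}p^{1/4}\big)^\top .$$
This model satisfies Assumptions A⁺ and C, and $\|\boldsymbol\mu\|^2/\sigma_n\to\delta\sqrt N/\gamma$. The same holds after applying any sequence of orthogonal transformations to the first sample.

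Since $z$ has a density, so does a sum of $n_1$ independent outer products of vectors in $\mathbb R^{n_1}$ with i.i.d. entries distributed as $z$. By (T1), $\mathbf Y_p$ converges in total variation to independent normal entries. The off-diagonal ones are $N(\delta,\gamma^2)$. The diagonal ones are $N(0,1)$ for every $\gamma$ and $\delta$.

Let $\pi$ be the infimum in the theorem. Average over orthogonal transformations and take a weak-\* limit, as in Step 1 of Section A.4. The bounds on size and power survive the averaging, because they hold along every sequence of transformations. After integrating out the diagonal, we obtain a test $\varphi$ on $\mathbb R^N$ with
$$\mathbb E\varphi(\gamma\mathbf Z)\le\vartheta,\qquad\mathbb E\varphi\big\{\gamma(\mathbf Z+N^{-1/2}\Delta\mathbf 1)\big\}\ge\pi\qquad(\gamma\ge2).$$
Any weak-\* limit point of $\varphi(j\,\cdot)$, as $j\to\infty$, satisfies these inequalities for all $\gamma>0$.

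The group of positive scalings is amenable. By the Hunt–Stein theorem [19, Section 8.5], some scale-invariant test satisfies the same inequalities. For $N\ge2$, the most powerful scale-invariant test is the one-sided $t$-test [19, Section 6.4], so $\pi\le\pi^*(\Delta)$. For $N=1$, an invariant test depends only on the sign of the observation. Its two values sum to at most $2\vartheta$, so $\pi\le2\vartheta$. ∎
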